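# APPROXIMATE DEGREE PRICES EVERY MAX–MIN POLICY CHOICE: WHAT REAL TRIALS CAN CERTIFY WHEN TASKS ARE PLENTIFUL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An evaluator's regret can be read off a printed table, but the table only estimates the success rates that matter. We determine how many real trials certify the regret against those rates, for every max–min decision, given enough tasks. In such a decision a task has $K$ cells, and each of at least two options is a set of cells, worth its weakest rate. Examples include picking a policy, a team, a policy robust to perturbations, or a strategy in a game tree.

Let $d$ be the approximate degree of the decision's Boolean function. Fix the evaluator's picks on $T$ tasks, and allow independent binary trials, allocated adaptively. If $\ln T\ge C_0\,d\ln^3K$, a confidence interval of small width $\varepsilon$ for the mean regret costs
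$$\Theta\Big(\frac d\varepsilon+\frac{d^2}{\varepsilon^2\ln T}\Big)$$
trials per task, with absolute constants. For $C_0\le T\le e^d$ we prove only a lower bound, of order $d/\varepsilon^2$.

A looser certificate is cheaper. Suppose the decision is a policy per task, the budget is $N$ trials per task, and the certificate may overstate the regret by a factor $\alpha$, with $1\le\alpha\le K/\ln^6(2KN)$. Then the same law holds with $\sqrt{K/\alpha}$ in place of $d$, in the rate and in the condition on $T$.

## 1 INTRODUCTION

On a long enough benchmark, the regret of choosing among $K$ policies can be measured to any fixed accuracy with order $\sqrt K$ real trials per task. The regret of choosing the better half of those policies, judged by its weakest member, needs order $K$, however long the benchmark. A rank statistic converts to both regrets by the same factor. This paper identifies the quantity that separates them.

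The starting point is Anonymous (2026), who computes what a validation statistic certifies about the choice an evaluator makes. A correlation certifies little, while a mean maximum rank violation bounds the per-task regret after multiplication by $K$. Those guarantees concern a printed table. To reach the unknown rates, that paper surrounds each cell by a confidence interval. At the 95% level, none of its four sampling designs then supports a five-point certificate, even for a perfect evaluator. This leaves open what the best use of the trials could certify, and how the answer depends on the decision.

**One number prices the decision.** Call a cell good if its rate exceeds a threshold. A max–min decision then becomes a monotone Boolean function, which says whether some option has only good cells. Let $d$ be the least degree of a polynomial within $1/3$ of that function. Once $\ln T\ge C_0\,d\ln^3K$, the narrowest valid interval for the regret from $N$ independent trials per task has width
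$$\Theta\Big(\min\Big\{1,\ \frac dN+\frac d{\sqrt{N\ln T}}\Big\}\Big)$$
(Thm. 1). The constants do not depend on $K$, the decision or the evaluator's picks. The lower bound covers every statistic and every adaptive allocation. Known values of approximate degree therefore become sharp trial counts (Table 1).

**A factor buys trials.** A benchmark may accept a bound that overstates the regret by a factor $\alpha$. For a policy per task, and $\alpha$ up to $K/\ln^6(2KN)$, this lowers the degree in the law from $\sqrt K$ to $\sqrt{K/\alpha}$, and no further (Thm. 2).

**Where the difficulty lies.** Approximate degree concerns bits, but rates can lie arbitrarily close to any threshold. Approximating each bit accurately and substituting also loses a logarithm. Our main tool composes a bounded polynomial with soft steps that are exactly zero or one outside a band. It approximates the composite on the whole cube, inside the band as well, and at constant error it loses no logarithm (Lem. 5).

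## 2 WHAT REAL TRIALS CERTIFY

**Setting.** A *board* has columns $p_1,\dots,p_T\in[0,1]^K$ of unknown success rates. A *decision* is a family $\mathscr A$ of nonempty subsets of $[K]$, its *options*, none of which contains another. For a column $p$ put
$$u_A(p)=\min_{i\in A}p_i,\qquad v(p)=\max_{A\in\mathscr A}u_A(p),\qquad \ell_A(p)=v(p)-u_A(p).$$
The evaluator's picks $A_1,\dots,A_T\in\mathscr A$ are known and fixed before the trials. Their regret is
$$R=\frac1T\sum_{t=1}^T\ell_{A_t}(p_t).\tag{1}$$
Singleton options give the choice of a policy per task.

This class is a natural scope for the rank statistic. For a score table $y$, recall that
$$\mathrm{MMRV}(y,p)=\frac1{KT}\sum_{t,i}\ \max_{j:\,[y_{it}>y_{jt}]\ne[p_{it}>p_{jt}]}|p_{it}-p_{jt}|,$$
with an empty maximum equal to zero. The conversion of Anonymous (2026, Prop. 3(i)) extends with almost the same proof.

**Proposition 1.** *If each $A_t$ maximises $u_A(y_t)$, then $R\le K\cdot\mathrm{MMRV}(y,p)$.*

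The right side involves the unknown rates, so it is not yet a certificate.

**Protocols.** A trial of cell $(i,t)$ returns a fresh Bernoulli variable with mean $p_{it}$. A *protocol* runs at most $N\ge1$ trials on each task and reports a number $U$. It may randomise, and may choose each trial using all earlier outcomes on all tasks. For $\alpha\ge1$, it is an *$(\alpha,\beta)$-certificate* if
$$\Pr\big(R\le U\le\alpha R+\beta\big)\ge .9\quad\text{on every board.}\tag{2}$$
Write $\beta^\star_\alpha$ for the infimum of the attainable $\beta$. Reporting $U=1$ shows that $\beta^\star_\alpha\le1$. At $\alpha=1$, (2) describes a confidence interval of width $\beta$.

On $\{0,1\}^K$ the value $v$ is a monotone Boolean function, and every nonconstant monotone function arises in this way. The *degree* $d$ of the decision is the least degree of a real polynomial within $1/3$ of $v$ on $\{0,1\}^K$. Thus $1\le d\le K$.

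**Theorem 1 (the price of a decision).** *There are absolute constants $c,C,C_0>0$ such that the following holds for every decision with at least two options, every list of picks and every $N$. Put $L=\min\{N,\max(d,\ln T)\}$.*

*(i) If $T\ge C_0$, then $\beta_1^\star\ge c\min\{1,d/\sqrt{NL}\}$.*

*(ii) If $\ln T\ge C_0\,d\ln^3K$, then $\beta_1^\star\le C\min\{1,d/\sqrt{NL}\}$.*

*Consequently, under the hypothesis of (ii) and for $0<\varepsilon<c$, the least $N$ that gives width $\varepsilon$ is*
$$\Theta\Big(\frac d\varepsilon+\frac{d^2}{\varepsilon^2\ln T}\Big).\tag{3}$$

Tasks substitute for trials through their logarithm, until $\ln T$ reaches $d/\varepsilon$. After that the price stays at order $d/\varepsilon$.

**Table 1:** Orders of the degree, to be substituted in (3). Each decision is assumed to have at least two options.

| decision on each task | Boolean function | degree $d$ | source |
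|---|---|---|---|
| one of $K$ policies | OR | $\sqrt K$ | Nisan & Szegedy (1994) |
| $k$ policies, judged by the weakest | threshold | $\sqrt{k(K-k+1)}$ | Paturi (1992) |
| one of $m$ policies, judged on the worst of $n$ conditions | OR of ANDs | $\sqrt{mn}$ | Bun & Thaler (2013); Sherstov (2013b) |
| a strategy in a game tree with $K$ distinct leaves | read-once formula | $\sqrt K$ | Aaronson et al. (2021) |

A bounded-error quantum algorithm with $q$ queries gives $d\le2q$ (Beals et al., 2001). Every such algorithm for a monotone function therefore yields a classical protocol for long boards.

**When the ordinary table is nearly optimal.** Run $n$ trials on every cell and evaluate (1) at the observed rates. The expected error is at most $2\sqrt{\ln(2K)/(2n)}$, so $O(K\ln K/\varepsilon^2)$ trials per task always suffice. For $C_0\le T\le e^d$, part (i) requires order $d/\varepsilon^2$. When $d$ is of order $K$, as it is for keeping half the policies, no protocol in that range beats this trial count by more than a factor $O(\ln K)$.

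**Theorem 2 (the value of a factor).** *There is an absolute constant $C_0'$ such that the following holds for the choice of a policy per task, with $K\ge2$. If $1\le\alpha\le K/\ln^6(2KN)$ and $\ln T\ge C_0'\sqrt{K/\alpha}\,\ln^3K$, then, with absolute constants,*
$$\beta^\star_\alpha=\Theta\Big(\min\Big\{1,\ \sqrt{K/\alpha}\,\Big(\frac1N+\frac1{\sqrt{N\ln T}}\Big)\Big\}\Big).$$

The factor here compares the certificate with the regret itself. That is a stronger demand than Prop. 1, which bounds the regret in one direction only.

## 3 THE BAR EVERY PROTOCOL MUST CLEAR

The lower bound passes from a certificate to a polynomial on a real cube, and from there to a polynomial on bits. Let $D_\alpha(A)$ be the least degree of a polynomial $P$ with
$$\ell_A-\tfrac15\le P\le\alpha\ell_A+\tfrac15\quad\text{on }\{0,1\}^K.\tag{4}$$

**Lemma 1 (no pick is easy).** *If there are at least two options, then $D_\alpha(A)\ge2$ and $D_1(A)\ge cd$ for every $A\in\mathscr A$. For a policy per task, $D_\alpha(A)\ge c\sqrt{K/\alpha}$.*

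Subtracting the value of the chosen option could in principle cancel the hard part of $v$. A second option prevents this.

The formula for $\ell_A$ makes sense on $\mathbb R^K$. Call a polynomial $Q$ an *$(\alpha,\eta)$-envelope* for $A$ if
$$\ell_A-\eta\le Q\le\alpha\ell_A+\eta\quad\text{on }[-1,1]^K.$$

**Lemma 2 (a certificate gives a polynomial).** *Let $T\ge3$ and $\min(N,\ln T)\le L\le N$, and put $w=\frac12\sqrt{L/N}$. If an $(\alpha,\beta)$-certificate exists, then some pick has an $(\alpha,\ \beta/w+13\alpha/\sqrt T)$-envelope of total degree at most $7L$.*

The expected output of $N$ trials is a polynomial of degree at most $N$. On a box of radius $w$, even $T$ tasks cannot exploit its terms of degree much above $L$.

**Lemma 3 (rescaling lowers the degree).** *Let $D=D_\alpha(A)\ge2$. If $A$ has an $(\alpha,\eta)$-envelope of total degree at most $k$, where $k\ge1$, then*
$$\eta\ge c\,\alpha^{-1/(D-1)}\min\{1,D/k\}.$$

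The loss is homogeneous, so a cube of side $\gamma$ carries an exact copy of the Boolean problem. On that cube a bounded polynomial of degree $k$ behaves like one of degree about $k\gamma$.

## 4 WHAT TO RUN AND WHAT TO PUBLISH

**Polynomials can be sampled.** Say that $Q$ has a *$(k,M)$-expansion* if it is a finite sum
$$Q(p)=\sum_\nu c_\nu\prod_{i=1}^Kq_{\nu i}(p_i),$$
where each univariate polynomial $q_{\nu i}$ is bounded by one in absolute value on $[0,1]$, each term has $\sum_i\deg q_{\nu i}\le k$, and $\sum_\nu|c_\nu|\le M$. We call $M$ the weight. Multiplying two expansions adds their degrees and multiplies their weights.

**Lemma 4 (the cost of an expansion).** *If $Q$ has a $(k,M)$-expansion and $0<k\le N$, then at most $N$ trials on one column give an unbiased estimate of $Q(p)$ with second moment at most $M^2\exp(2e^2k^2/N)$.*

Averaging over $T$ tasks absorbs a second moment of $\sqrt T$. When the weight is a small power of $T$, the affordable degree is therefore of order $\sqrt{N\min(N,\ln T)}$.

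**Lemma 5 (soft steps).** *Let $K\ge2$, and let $P$ be multilinear of degree at most $d$, where $d\ge1$, with $|P|\le1$ on $[0,1]^K$. Fix $h,\delta\in(0,1]$ and real thresholds $\tau_1,\dots,\tau_K$. There are functions $s_i:[0,1]\to[0,1]$, equal to $0$ at or below $\tau_i-h$ and to $1$ at or above $\tau_i+h$, and a polynomial $G$ such that*
$$\big|G(p)-P(s_1(p_1),\dots,s_K(p_K))\big|\le\delta\quad\text{for all }p\in[0,1]^K.$$
*Moreover, $G$ has a $\big(C(d+\ln^3(ed/\delta))/h,\ K^{Cd}\big)$-expansion.*

We split each step into frequency bands. A monomial of $P$ may take all its factors from the lowest band, but only a prescribed number from each higher one. A growth bound for $P$ controls the discarded terms together, without summing their absolute values.

One application of Lem. 5 compares $v(p)$ with a threshold at constant error. To recover $v$ by integrating over thresholds, the error must fall as the threshold moves away. Distant thresholds need only coarse steps, so the extra degrees form a convergent series.

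**Lemma 6 (integrable error).** *Let $v$ be the value of a decision of degree at most $d$ on $K\ge2$ cells, possibly with a single option, and let $0<h\le W\le1$. There are polynomials $H_\tau:[0,1]^K\to[0,1]$, one for each real $\tau$, with $\big(Cd/h,\ K^{Cd\ln^2(2W/h)}\big)$-expansions, such that*
$$\int_I\big|H_\tau(p)-\mathbf 1\{v(p)>\tau\}\big|\,d\tau\le34h$$
*for every $p$ and every interval $I$ of length $W$.*

**The protocol.** On a board long enough for Thm. 1(ii), two rounds attain the optimal order.

1. On each task, spend at most half the trials on an ordinary table. Use it to place windows around the best value and the value of the pick.
2. Draw a threshold in each window, and estimate the corresponding $H_\tau$ by Lem. 4 with fresh trials.
3. Average the resulting loss estimates over tasks, and publish the average with its error allowance.

App. A.3 gives the parameters.

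## 5 RELATED WORK

Anonymous (2026) and Viola (2026) convert agreement statistics into regret bounds on printed tables, and treat sampling error through cellwise boxes. Fowler et al. (2026) study the value of an oracle router from repeated generations. Wu & Rus (2027) show that certifying a stopping policy can save a logarithmic factor in samples over learning one.

For one parameter per task, the shape of our rate is known. Polynomial approximation gives the logarithmic gain for nonsmooth Gaussian functionals (Lepski et al., 1999; Cai & Low, 2011). Tian et al. (2017) and Vinayak et al. (2019) obtain the rates $1/N$ and $1/\sqrt{N\ln T}$ for a population of coins, and the latter prove a coefficient bound close to the univariate case of Lem. 4. Piecewise polynomial metrics of one rate are treated in arXiv:2612.48663. The minimax step in Lem. 2 is the duality between estimators and pairs of priors (Polyanskiy & Wu, 2019). Our contribution is the dependence on the decision, with constants uniform over all max–min decisions and all $K$.

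For noiseless bits, approximate degree describes what limited marginals reveal about a Boolean function (Bogdanov et al., 2016). The square-root trade between degree and a multiplicative factor goes back to Linial & Nisan (1990), whose Chebyshev polynomial we use in Thm. 2.

Closest to Lem. 5 is the theorem of Sherstov (2013a), following Buhrman et al. (2007), that bounded polynomials can be made robust to noise at a constant factor in degree. It assumes that every input is near a bit, whereas our cells may sit at the threshold. Bounding homogeneous parts along lines, as in Lem. 3, is also an ingredient of his proof. Pednekar & Podder (2026) prove a general composition theorem for approximate degree of Boolean functions. We do not use it.

## 6 SCOPE AND LIMITATIONS

The matching upper bound needs a number of tasks exponential in $d\ln^3K$, far beyond the robot boards that motivate the question. For shorter boards we do not determine the optimal count. The resource is a cap on trials per task, not their total. The lower bounds cover tables with equal counts per cell, but the upper bounds use unequal, random counts. Constants are not optimised, and we make no claim about running time.

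Trials are independent and binary, and the picks do not depend on them. The certificate concerns the true rates of the listed cells, not new policies. Options valued by a sum of rates are outside the class.

## A PROOFS

**Standing conventions.** The letters $c,C$ denote positive absolute constants that may change between uses. The constants $C_0,C_0'$ are chosen last. On $\mathbb R^K$, the loss $\ell_A$ is positively homogeneous and is unchanged by adding a constant to all coordinates. It lies between $0$ and the range of its argument. The value of a multilinear polynomial at $s\in[0,1]^K$ is its mean over independent bits with means $s_i$.

We use two facts from Nisan & Szegedy (1994).

- **(F1)** At any fixed error in $(0,\frac12)$, AND and OR on $n$ bits have approximate degree $\Theta(\sqrt n)$.
- **(F2)** Suppose a real polynomial $q$ satisfies $b_1\le q(i)\le b_2$ for $i=0,\dots,n$, and $|q'|\ge a>0$ somewhere in $[0,n]$. Then $\deg q\ge\sqrt{an/(a+b_2-b_1)}$.

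We also use the classical Bernstein–Walsh inequality for a cube, whose proof is short.

**Lemma 7 (growth).** *Let $P$ have total degree at most $k$, with $|P|\le1$ on $[0,1]^K$.*

*(a) For $x\in[0,1]^K$ and $y\in\mathbb C^K$, $|P(x+y)|\le\exp\big(2k\sqrt{\|y\|_\infty}\big)$.*

*(b) If $K=1$ and $p\in[0,1]$, the coefficient of $\zeta^j$ in $P\big(p+\zeta\sqrt{p(1-p)}\big)$ has modulus at most $(ek/j)^j$, for $j\ge1$.*

*Proof.* Suppose $|z_i|+|1-z_i|\le\cosh\rho$ for every $i$, where $\rho\ge0$. Then $2z_i-1$ lies in a filled ellipse, so it equals $a_i\cosh\rho+\mathrm ib_i\sinh\rho$ for real $a_i,b_i$ with $a_i^2+b_i^2\le1$. Substitute $(1+a_i\cos\theta+b_i\sin\theta)/2$ for the $i$th variable of $P$. The result is a trigonometric polynomial of degree at most $k$, bounded by one for real $\theta$. At $\theta=\mathrm i\rho$, the maximum principle gives $|P(z)|\le e^{k\rho}$.

Part (a) follows from $1+2\|y\|_\infty\le\cosh\big(2\sqrt{\|y\|_\infty}\big)$.

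For (b) we may assume $0<p<1$. Applying $|u|\le(|u|^2+a^2)/(2a)$ with $a=p$ and with $a=1-p$ gives
$$|p+y|+|1-p-y|\le1+\frac{|y|^2}{2p(1-p)}.\tag{5}$$
At $y=\zeta\sqrt{p(1-p)}$ the right side is at most $\cosh|\zeta|$. The polynomial in (b) is therefore bounded by $e^{k|\zeta|}$. Apply Cauchy's estimate at radius $j/k$. ∎

*Proof of Proposition 1.* Fix a task with positive loss, with pick $A$ and best option $B$. Let $i$ minimise $p$ over $A$, and let $j$ minimise $y$ over $B$. Then $y_i\ge u_A(y)\ge u_B(y)=y_j$, while $p_j-p_i\ge\ell_A(p)>0$. So the term of cell $j$ in the statistic is at least the loss. Sum over tasks. ∎

### A.1 The lemmas of Section 3

*Proof of Lemma 1.* On bits, $\ell_A=v-\mathrm{AND}_A$. Let $B\ne A$ be another option, with indicator vector $z$. Then $\ell_A(z)=1$ and $\ell_A(\mathbf 0)=\ell_A(\mathbf 1)=0$. An affine $P$ satisfying (4) would give
$$\tfrac35\le P(z)+P(\mathbf 1-z)=P(\mathbf 0)+P(\mathbf 1)\le\tfrac25.$$
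Hence $D_\alpha(A)\ge2$.

Setting the bits of $B$ to one restricts $\ell_A$ to $1-\mathrm{AND}_{A\setminus B}$. Setting the bits outside $B$ to zero restricts it to $\mathrm{AND}_B$. Since $|A\setminus B|+|B|\ge|A|$, (F1) gives $D_1(A)\ge c\sqrt{|A|}$. Now add a $\frac1{10}$-approximation of $\mathrm{AND}_A$ to a $\frac15$-approximation of $\ell_A$. The sum is within $\frac13$ of $v$, so
$$d\le D_1(A)+C\sqrt{|A|}\le CD_1(A).$$

For a policy per task, set the chosen bit to zero and average $P$ over permutations of the others. This gives a polynomial $q$ in their sum, of no larger degree. It satisfies $|q(0)|\le\frac15$ and $\frac45\le q(i)\le\alpha+\frac15$ for $1\le i\le K-1$. Its derivative reaches $\frac35$ in $[0,1]$, so (F2) gives $\deg q\ge\sqrt{3(K-1)/(5(\alpha+1))}$. ∎

*Proof of Lemma 2.* Write columns as $p=\frac12\mathbf 1+wx$ with $x\in[-1,1]^K$. Then $\ell_A(p)=w\ell_A(x)$ and $0\le\ell_A(x)\le2$.

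*Duality.* A deterministic strategy that runs at most $N$ trials on one column and outputs $\pm1$ has an expected output that is a polynomial in $x$, of degree at most $N$. Let $\mathscr Q$ be the convex hull of these finitely many polynomials. For priors $\Pi_0,\Pi_1$ on $[-1,1]^K$, put
$$\Delta(\Pi_0,\Pi_1)=\tfrac12\max_{F\in\mathscr Q}\big(\mathbb E_{\Pi_1}F-\mathbb E_{\Pi_0}F\big).$$
This is the largest total variation distance between the two laws of a strategy's transcript. Randomisation cannot increase it. By the minimax theorem,
$$\begin{aligned}\eta_A&:=\min_{F\in10T\mathscr Q}\Big[\max_x\big(\ell_A(x)-F(x)\big)+\max_x\big(F(x)-\alpha\ell_A(x)\big)\Big]\\&\phantom{:}=\max_{\Pi_0,\Pi_1}\Big[\mathbb E_{\Pi_1}\ell_A-\alpha\,\mathbb E_{\Pi_0}\ell_A-20T\Delta(\Pi_0,\Pi_1)\Big].\end{aligned}$$

*Testing.* Put $\xi=\sqrt{10/T}$, and suppose $\eta_{A_t}>\beta/w+(1+\alpha)\xi$ for every $t$. Take maximising priors for each task. Their objective is positive and the loss is at most $2$, so each pair has $\Delta\le1/(10T)$.

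Under hypothesis $b\in\{0,1\}$, draw the columns independently from their priors $\Pi_b$. Pass from one hypothesis to the other by changing one task at a time. The other tasks can be simulated with internal randomness, so each change moves the law of $U$ by at most $1/(10T)$ in total variation. The two laws of $U$ are thus within $1/10$.

Let $m_b$ be the mean of $R/w$ under hypothesis $b$. The variance of $R/w$ is at most $1/T$, so $|R/w-m_b|\le\xi$ with probability at least $.9$. By (2), under hypothesis $1$ we have $U/w\ge m_1-\xi$ with probability at least $.8$. Under hypothesis $0$, with probability at least $.8$,
$$U/w\le\alpha(m_0+\xi)+\beta/w<m_1-\xi.$$
The laws are then at distance at least $.6$, a contradiction.

So some pick $A$ has $\eta_A\le\beta/w+7\alpha/\sqrt T$. Take its minimiser $F$ and add the constant $\max_x(\ell_A-F)$. The result lies between $\ell_A$ and $\alpha\ell_A+\eta_A$.

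*Truncation.* If $L=N$ we are done. Otherwise $T\le e^L$. By induction on its depth, the polynomial of a strategy has modulus at most $\max_i(|p_i|+|1-p_i|)^N$ at any complex $p$. For $x\in[-1,1]^K$ and $|\zeta|=e$, (5) therefore gives
$$|F(\zeta x)|\le10T(1+2e^2w^2)^N\le10e^{4.7L}.$$
By Cauchy's estimate, the homogeneous part of $F$ of degree $j$ is bounded by $10e^{4.7L-j}$ on the cube. Discarding degrees above $\lceil6L\rceil\le7L$ changes $F$ by at most $6e^{-1.3L}\le6/T$. This gives the envelope. ∎

*Proof of Lemma 3.* Increasing $k$ if necessary, assume $k\ge D$. Put
$$\theta=\frac{\alpha^{-1/(D-1)}}{350},\qquad\gamma=\frac{\theta D}{2ek}.$$
It suffices to show that $\eta>\gamma/10$. Suppose not.

Choose an odd integer $m\in[k/D,\,k/D+2]$. Then $\theta/(2e)\le m\gamma<1$. The function
$$\kappa(s)=\frac{\sin(m\arcsin s)}{ms}$$
is a polynomial of degree $m-1$, with $|\kappa(s)|\le\min\{1,1/(m|s|)\}$ on $[-1,1]$. Since $m\arcsin\gamma\le\pi/2$, we also have $\kappa(\gamma)\ge2/\pi$.

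Let $Q$ be the envelope. For $z\in\{0,1\}^K$ write
$$\kappa(s)Q(sz)=\sum_ja_j(z)s^j.$$
Each $a_j$ is a polynomial in $z$ of degree at most $j$. The left side has degree at most $2k$ in $s$. Since $|Q(sz)|\le\alpha|s|+\eta$, it is bounded on $[-1,1]$ by $\alpha/m+\eta\le2\alpha/m$. Lemma 7(b) at $p=\frac12$ gives $|a_j(z)|\le(2\alpha/m)(2ek/j)^j$. In particular, $|a_j(z)|\gamma^j\le(2\alpha/m)\theta^j$ for $j\ge D$.

Define
$$P(z)=\frac1{\gamma\kappa(\gamma)}\sum_{j<D}a_j(z)\gamma^j.$$
Then
$$\Big|P(z)-\frac{Q(\gamma z)}\gamma\Big|\le\frac{\pi}{2\gamma}\cdot\frac{4\alpha\theta^D}m\le4\pi e\,\alpha\theta^{D-1}\le\frac1{10}.$$
By homogeneity, $Q(\gamma z)/\gamma$ lies between $\ell_A(z)-\frac1{10}$ and $\alpha\ell_A(z)+\frac1{10}$. So $P$ satisfies (4) with degree below $D$, a contradiction. ∎

### A.2 The lemmas of Section 4

*Proof of Lemma 4.* First let $q$ be univariate, of degree $m\le n$ and bounded by one on $[0,1]$. Take $n$ trials $B_1,\dots,B_n$ of mean $p$, and let $e_j$ denote the $j$th elementary symmetric polynomial. Define $\hat q$ by replacing each power $x^j$ in $q(x)$ by $e_j(B)/\binom nj$. This estimate is unbiased.

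A symmetric multilinear polynomial is determined by its values on the diagonal. Hence
$$\hat q=\sum_{j=0}^m\frac{q^{(j)}(p)}{j!\binom nj}\,e_j(B_1-p,\dots,B_n-p).$$
The summands are orthogonal, and the $j$th symmetric polynomial here has second moment $\binom nj(p(1-p))^j$. Lemma 7(b) and $\binom nj\ge(n/j)^j$ give
$$\mathbb E\hat q^2\le1+\sum_{j\ge1}\Big(\frac{e^2m^2}{nj}\Big)^j\le\exp(e^2m^2/n).$$

For the expansion, draw $\nu$ with probability proportional to $|c_\nu|$. Give cell $i$ exactly $\lfloor N/k\rfloor\deg q_{\nu i}$ trials, so that constant factors get none. Report
$$\Big(\sum_\mu|c_\mu|\Big)\operatorname{sign}(c_\nu)\prod_i\hat q_{\nu i}.$$
Given $\nu$, the factors are independent. The report is therefore unbiased, with second moment at most $M^2\exp(e^2k/\lfloor N/k\rfloor)\le M^2\exp(2e^2k^2/N)$. ∎

*Proof of Lemma 5.* Put $\Lambda=\ln(ed/\delta)$.

*The steps.* Let $Y=\sum_{m\ge1}Y_m/(2m^2)$, with the $Y_m$ independent and uniform on $[-1,1]$. Then $|Y|<1$. For $u>0$,
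$$|\mathbb E\cos(uY)|=\prod_{m\ge1}\Big|\frac{\sin(u/(2m^2))}{u/(2m^2)}\Big|\le e^{1-\sqrt{u/6}},$$
because every factor with $m\le\sqrt{u/6}$ is at most $1/3$.

Write $p(\theta)=(1-\cos\theta)/2$, and define
$$s_i(p(\theta))=\Pr\big(p(\theta+hY)>\tau_i\big).$$
The right side is continuous, even and $2\pi$-periodic in $\theta$, so $s_i$ is well defined. Since $|p'(\theta)|\le\frac12$, it takes the required values outside the band.

For $n\ge1$, the $n$th cosine coefficient of $\mathbf 1\{p(\theta)>\tau_i\}$ has modulus at most $1/n$. The corresponding coefficient of $s_i(p(\theta))$ thus has modulus at most $n^{-1}e^{1-\sqrt{nh/6}}$. Also, $\cos n\theta$ is a polynomial of degree $n$ in $p(\theta)$.

Let $s_{i0}$ collect the terms with $nh\le1$. For $j\ge1$, let $s_{ij}$ collect those with $2^{j-1}<nh\le2^j$. The sum of $1/n$ over such a band is at most $2$. Hence $s_i=\sum_{j\ge0}s_{ij}$, with $\deg s_{ij}\le2^j/h$ and
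$$\|s_{ij}\|_\infty\le b_j:=6\exp(-2^{j/2}/4)\quad(j\ge1),\qquad\|s_{i0}\|_\infty\le1+\sum_{j\ge1}b_j.$$

*Removing the highest bands.* Let $J\ge1$ be least with $b_*:=\sum_{j>J}b_j\le\delta/(18d^2)$. Then $2^J\le C\Lambda^2$. Fix $p$, write $s=(s_i(p_i))_i$, and set
$$F(\zeta_1,\dots,\zeta_J)=P\Big(\Big(s_{i0}(p_i)+\sum_{j=1}^J\zeta_js_{ij}(p_i)\Big)_{i\le K}\Big).$$
We have $F(\mathbf 1)=P(s+y)$ for some $y$ with $\|y\|_\infty\le b_*$. By Lem. 7(a), the function $\zeta\mapsto P(s+\zeta y)-P(s)$ is bounded by $e^2+1<9$ on $|\zeta|\le1/(d^2b_*)$. Schwarz's lemma gives
$$|F(\mathbf 1)-P(s)|\le9d^2b_*\le\delta/2.$$

*Limiting the use of each band.* Put
$$m_j=\big\lceil6d\sqrt{b_j}+j+\log_2(8/\delta)\big\rceil.$$
Let $G(p)$ be the sum of those coefficients of $F$ whose exponent of $\zeta_j$ is at most $m_j$ for every $j$. For nonempty $S\subseteq[J]$, let $E_S$ be the sum of those whose exponent exceeds $m_j$ for every $j\in S$. Inclusion–exclusion gives $|F(\mathbf 1)-G(p)|\le\sum_{S\neq\emptyset}|E_S|$.

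To bound $E_S$, set $\zeta_j=1$ outside $S$ and take $|\zeta_j|=2$ on $S$. The argument of $P$ is then within $b_*+3\sum_{j\in S}b_j$ of $s$ in each coordinate. Lemma 7(a) and subadditivity of the square root give
$$|F|\le2\prod_{j\in S}e^{4d\sqrt{b_j}}.$$
Apply Cauchy's estimates in the variables of $S$ and sum the geometric tails. Since $e^4<2^6$,
$$|E_S|\le2\prod_{j\in S}e^{4d\sqrt{b_j}}\,2^{-m_j}\le2\prod_{j\in S}\frac{2^{-j}\delta}8.$$
The sum over $S$ is at most $2(e^{\delta/8}-1)\le\delta/2$. Thus $|G(p)-P(s)|\le\delta$.

*The expansion.* Expand $P$ into monomials. Each term of $G$ is a coefficient of $P$ times at most $d$ factors $s_{ij}(p_i)$ on distinct cells. At most $m_j$ of these factors come from band $j\ge1$. The term's degree is at most
$$\frac1h\Big(d+\sum_{j=1}^J2^jm_j\Big)\le\frac{C(d+\Lambda^3)}h,$$
because $\sum_j2^j\sqrt{b_j}$ converges.

Finally, $P$ has at most $(K+1)^d$ monomials, each with coefficient at most $2^d$ in modulus by Möbius inversion. Since $\sum_j\|s_{ij}\|_\infty\le C$, normalising the factors leaves weight at most $(CK)^d\le K^{Cd}$. ∎

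*Proof of Lemma 6.* We first build comparisons at one scale, then nest them.

*One scale.* Take a multilinear $\frac13$-approximation $P_0$ of $v$ on bits, and put $P=(3P_0+1)/5$. On bits, $P$ lies in $[0,\frac25]$ where $v=0$ and in $[\frac35,1]$ where $v=1$.

Apply Lem. 5 with a common threshold $\sigma$, a width $g\le1$ and $\delta=\frac1{20}$. If $v(p)\ge\sigma+g$, every step in some option equals one, so $P(s)\ge\frac35$. If $v(p)\le\sigma-g$, every option contains a step equal to zero, so $P(s)\le\frac25$. Hence $(20G+1)/22$ always lies in $[0,1]$, is at least $\frac6{11}$ in the first case, and is at most $\frac5{11}$ in the second.

For an integer $j\ge0$, compose this with the majority polynomial $\sum_{i>m/2}\binom mix^i(1-x)^{m-i}$, for a sufficiently large $m=O(j+1)$. By Hoeffding's inequality, we obtain $G_{\sigma,g,j}$ with values in $[0,1]$ such that
$$G_{\sigma,g,j}\le4^{-j}\ \text{ if }v\le\sigma-g,\qquad G_{\sigma,g,j}\ge1-4^{-j}\ \text{ if }v\ge\sigma+g.$$
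Since $\ln^3(20ed)\le Cd$, it has a $\big(Cd(j+1)/g,\ K^{Cd(j+1)}\big)$-expansion.

*All scales.* Let $J=\lfloor\log_2(W/h)\rfloor$ and $h_j=2^jh$. For $0\le j\le J$, put $G_j^\pm=G_{\tau\pm h_j,\,h_j,\,j}$. Define
$$F_{-1}=0,\qquad F_j=G_j^++(1-G_j^+)\,G_j^-F_{j-1},\qquad H_\tau=F_J.$$
All these polynomials take values in $[0,1]$. The expansion of $H_\tau$ has degree at most $\sum_jCd(j+1)/h_j\le Cd/h$ and weight at most $K^{Cd(J+1)^2}$, as required. The construction is Borel in $\tau$.

Suppose $v\le\tau-2h_i$ for some $0\le i\le J$. Then $G_j^+\le4^{-j}$ for all $j$, and $G_i^-\le4^{-i}$. So $F_i\le2\cdot4^{-i}$, and $F_j\le F_{j-1}+4^{-j}$ for $j>i$.

Suppose instead that $v\ge\tau+2h_i$. Then $1-G_j^-\le4^{-j}$ for all $j$, and $1-G_i^+\le4^{-i}$. The identity
$$1-F_j=(1-G_j^+)(1-G_j^-F_{j-1})$$
gives $1-F_i\le4^{-i}$, and $1-F_j\le1-F_{j-1}+4^{-j}$ for $j>i$.

In both cases $|H_\tau-\mathbf 1\{v>\tau\}|\le3\cdot4^{-i}$. Splitting $I$ by distance from $v$ bounds the integral by
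$$4h+\sum_{i=0}^{J-1}12h_i4^{-i}+3W4^{-J}\le4h+24h+6h=34h.\qquad∎$$

### A.3 The theorems

*Proof of Theorem 1(i).* Apply Lem. 2 with the stated $L$, then Lems. 3 and 1. Every $(1,\beta)$-certificate satisfies
$$\beta/w+13/\sqrt T\ge c\min\{1,d/L\}.$$
The minimum is at least $1/\ln T$. For $T\ge C_0$ the second term on the left can therefore be absorbed, leaving $\beta\ge cw\min\{1,d/L\}$.

If $d\le L$, then $wd/L=d/(2\sqrt{NL})$. If $d>L$, then $L=N$ and $w=\frac12$, so $\beta\ge c$. ∎

*Proof of Theorem 1(ii).* Here $L=\min(N,\ln T)$. Put $h=C_1d/\sqrt{NL}$, with $C_1$ a large absolute constant. If $h>1$, report $U=1$. Otherwise $N\ge C_1$, and we set
$$W=\min\Big\{1,\ \max\Big(h,\frac{K^2}{Nh}\Big)\Big\}.$$
Since $Nh^2\ge1/\ln T$, we have $1\le W/h\le K^2\ln T$.

*The window.* Fix a task. If $W=1$, take $I=[0,1]$.

If $W<1$, then $N>K^2\ge2K$. Run $\lfloor N/(2K)\rfloor$ trials on each cell, with observed rates $\tilde p$, and let $I$ be the interval of length $W$ centred at $v(\tilde p)$. The value $v$ is $1$-Lipschitz in the maximum norm, so
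$$\mathbb E\big(v(\tilde p)-v(p)\big)^2\le\sum_i\operatorname{Var}\tilde p_i\le K^2/N\le Wh.$$

Write $a=\min I$. In both cases $\mathbb E(a-v(p))^2\le3W^2$. The inequality $(x-W/2)_+\le x^2/(2W)$ also shows that the expected distance from $v(p)$ to $I$ is at most $h/2$.

*The estimate.* The expansions of Lem. 6 have degree at most $k=Cd/h=C\sqrt{NL}/C_1$. Choose $C_1$ so that
$$k\le\lfloor N/4\rfloor,\qquad\frac{2e^2k^2}{\lfloor N/4\rfloor}\le\frac{\ln T}4.$$
Their weight $M$ satisfies
$$\ln M\le Cd\ln K\,\ln^2(K\ln T)\le\tfrac18\ln T$$
when $C_0$ is large. To see the last inequality, note that $x/\ln^2(Kx)$ increases for $x\ge x_0:=C_0d\ln^3K$, and that $d\le K$ gives $\ln(Kx_0)\le C\ln C_0\ln K$.

Draw $\tau$ uniformly from $I$. Estimate $H_\tau(p)$ by Lem. 4 with $\lfloor N/4\rfloor$ fresh trials, and set $\hat v=a+W\hat H_\tau$. The quantity $a+\int_I\mathbf 1\{v(p)>\tau\}\,d\tau$ is the point of $I$ nearest to $v(p)$. Lemmas 6 and 4 therefore give
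$$|\mathbb E\hat v-v(p)|\le35h,\qquad\mathbb E(\hat v-v(p))^2\le8W^2\sqrt T.$$

The value $u_A$ of the pick is the value of the decision $\{A\}$. On bits it is the restriction of $v$ obtained by setting the cells outside $A$ to zero, so its degree is at most $d$. Estimate it in the same way, using the same first round and another $\lfloor N/4\rfloor$ trials. The task uses at most $N$ trials in all.

*Averaging.* Let $\hat R$ be the mean of $\hat v-\hat u_{A_t}$ over tasks, run independently. Its bias is at most $70h$. Its variance is at most
$$\frac{32W^2}{\sqrt T}\le\frac{32h^2K^4\ln^2T}{\sqrt T}\le h^2,$$
since $T\ge K^{C_0/3}$ and $C_0$ is large. By Chebyshev's inequality, $|\hat R-R|\le74h$ with probability at least $15/16$. So $U=\hat R+74h$ is a $(1,148h)$-certificate.

Under the hypothesis of (ii) we have $T\ge C_0$ and $\sqrt{NL}=\min\{N,\sqrt{N\ln T}\}$. Solving the two bounds for $N$ gives (3). ∎

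*Proof of Theorem 2.* In this proof put $d=\sqrt{K/\alpha}$ and $L=\min(N,\ln T)$. The hypothesis on $\alpha$ says that $d\ge\ln^3(2KN)$.

*Lower bound.* By Lem. 1, $D=D_\alpha(A)$ satisfies $D-1\ge D/2\ge cd\ge c\ln\alpha$. Hence $\alpha^{-1/(D-1)}\ge c$. Lemmas 2 and 3 give
$$\beta/w+13K/\sqrt T\ge c\min\{1,d/L\}.$$
Since $T\ge K^{C_0'/3}$ and $\ln T\ge d$, the argument ends as in Thm. 1(i).

*Upper bound.* For $\alpha<2$, use Thm. 1(ii) and (F1). Assume then that $\alpha\ge2$. Let $m=\lceil\sqrt{2K/\alpha}\rceil$, and let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$. Put
$$\lambda=\mathsf T_m\Big(\frac{K+1}{K-1}\Big)\ge1+\frac{2m^2}K,\qquad q(x)=\frac1{\lambda-1}\Big[\lambda-\mathsf T_m\Big(\frac{K+1-2x}{K-1}\Big)\Big].$$
Then $q(0)=0$, and $1\le q\le1+K/m^2\le\alpha$ on $[1,K]$.

For a task with chosen policy $a$, let $P$ be the multilinear polynomial that agrees on bits with
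$$(1-z_a)\,q\Big(\sum_{i\ne a}z_i\Big).$$
It has degree at most $m+1$ and takes values in $[0,\alpha]$ on $[0,1]^K$.

Put $h=C_1d/\sqrt{NL}$, so that $h\ge1/N$. As before, we may assume $h\le1$. For $\tau\in[0,1]$, apply Lem. 5 to $P/\alpha$ with error $1/(\alpha N)$. Use the threshold $\tau-h$ for cell $a$ and $\tau+h$ for the others. After multiplying by $\alpha$, we obtain $G_\tau$ within $h$ of $P(s)$. Because $d\ge\ln^3(2KN)$, it has a $(Cd/h,K^{Cd})$-expansion.

If $\tau\le p_a$, then $s_a=1$. If $\tau\ge v(p)$, then all the other steps are zero. In either case $P(s)=0$. If $p_a+2h\le\tau\le v(p)-2h$, then $s_a=0$ and some other step is one, so $P(s)\ge1$. Therefore
$$\ell_{\{a\}}(p)-5h\le\int_0^1G_\tau(p)\,d\tau\le\alpha\,\ell_{\{a\}}(p)+h.$$

On each task, draw $\tau$ uniformly from $[0,1]$ and estimate $G_\tau(p)$ by Lem. 4. For $C_1$ and then $C_0'$ large, the degree is at most $N$, the second moment is at most $\sqrt T$, and $T\ge N^4$. The average $\hat R$ over tasks thus has variance at most $N^{-2}\le h^2$, so it lies within $4h$ of its mean with probability at least $15/16$. Hence $U=\hat R+9h$ is an $(\alpha,14h)$-certificate. ∎
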